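\documentclass[preprint,amsmath,amssymb,aps]{revtex4-1}

\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Long-range RNA structure from island lengths:\\
a recovery transition in the island diagram ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Chemical probing indicates which nucleotides of an RNA are paired, but not
their partners. In terms of island diagrams, ideal probing gives the list of
island lengths. We study what this list alone reveals about a random diagram
with $\ell$ base pairs in the ensemble of Choi, Rim and Um, where each stem
has fugacity $e^{\mu}$. When $\mu$ lies below a constant independent of $\ell$,
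we prove that with high probability the list identifies a positive fraction of
the stems leaving every backbone interval, up to $O(\log\ell)$ stems. It also
determines the mountain plot with optimal root mean square error
$\ell^{1/4+o(1)}$. At $\mu=0$, with no minimum stem length, this error is of
order $\ell^{1/2}$, the rescaled mountain is asymptotically independent of the
list, and no stem of macroscopic range can be predicted. The ensemble
therefore has a recovery transition. We do not determine its location.
\end{abstract}

\maketitle

%===================
\section{Introduction}
%===================

An RNA molecule is a chain of nucleotides that folds back on itself by forming
base pairs. Its secondary structure records these pairs as non-crossing arcs
above the backbone. Short arcs describe local motifs, while long arcs fix the
overall architecture. The long ones are the harder to predict from the
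sequence \cite{Doshi}.

A second source of information is chemical probing, which indicates whether
each nucleotide is paired. It improves predictions considerably when combined
with the sequence and an energy model \cite{Deigan}. However, it does not name
the partner of any nucleotide. Li and Reidys \cite{LR} regard probing alone as
unable to tell short-range pairs from long-range ones, and they design further
experiments to supply this information.

Combinatorial work offers a natural language for such data. Following Choi,
Rim and Um \cite{CRU}, a maximal run of paired nucleotides is an {\it island},
and a run of unpaired ones between two islands is a {\it bridge}. No base pair
lies within one island. Forgetting the lengths of the bridges and the unpaired
tails leaves an {\it island diagram}. A {\it stem} is a maximal family of
directly stacked base pairs. The diagrams were counted in \cite{CRU} by a
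matrix integral of Chebyshev polynomials, and further enumerations appear in
\cite{CRU2,Choi}. To describe the long stems of real molecules,
Ref.~\cite{CRU} uses either a chemical potential $\mu$ for stems or a minimum
stem length $r$. We keep both, together with a fugacity $y>0$ for islands.
Thus, among the diagrams $D$ with $\ell$ base pairs and no stem shorter than
$r\ge1$, we put
\be
\PP_\ell(D)\propto e^{\mu k}\,y^{I},
\label{ens}
\ee
where $k$ is the number of stems and $I$ the number of islands.

In this paper, we draw $D$ from \eqref{ens} and try to recover it from its
{\it profile} $W=(w_1,\dots,w_I)$, the list of island lengths. No sequence is
given. Three more notions are needed to describe the results. A stem is
{\it isolated} if its two islands take part in no other stem. A stem or base
pair {\it leaves} an interval $J$ of islands if exactly one of its ends is in
$J$. The {\it mountain} is the sequence $h_a$ of the numbers of base pairs
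leaving $[1,a]$. Its mean height is at least of order $\ell^{1/2}$.

Our main result, Theorem \ref{th:rec}, holds when $-\mu$ or $r$ is large
enough, the other parameters being fixed. The required size does not depend on
$\ell$. With high probability, the profile then identifies almost all of the
isolated stems leaving each interval, and these form a positive fraction of
all stems leaving it, up to $O(\log\ell)$ stems. This happens although the
mean stem length is bounded, so that a typical island shares its length with
order $\ell$ others. The profile also gives the mountain with error
$\ell^{1/4+o(1)}$, and no estimator achieves a smaller exponent
(Theorem \ref{th:rough}). For $\mu=0$ and $r=1$, on the contrary, no stem of
macroscopic range can be predicted and the error is of order $\ell^{1/2}$
(Theorems \ref{th:non} and \ref{th:rough}). This proves that a transition
exists. We do not prove that it is unique or that it lies strictly below
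$\mu=0$.

The closest earlier result known to us is the native--molten transition of
Bundschuh and Hwa \cite{BH}, solved for a model in which the pairs of one
prescribed hairpin receive an extra energy. Recovery transitions are also
known for planted matchings without planarity \cite{MMX,DWXY}, where every
candidate pair carries its own observed weight. In our problem nothing is
observed about any pair. We borrow three standard ideas: the comparison of the
hidden object with a conditionally independent replica \cite{Nishimori}, the
Peierls argument, and the relation between Chebyshev polynomials and random
walks kept positive \cite{Biane}. The new ingredient is a rank bound for two
diagrams with the same profile, which makes a Peierls argument work on the
tree of isolated stems.

Section \ref{sec:theory} describes the ensemble by weighted graphs and derives
the estimates. Section \ref{sec:app} applies them to the recovery problem.
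Section \ref{sec:pe} treats errors in the profile, and section \ref{sec:con}
concludes.

%===================
\section{Theory}
\label{sec:theory}
%===================

The positive constants $c,C$ may change from line to line and may depend on
the parameters, but not on the size of the diagram. The sizes $\ell$ and $N$
are taken large, and $\asymp$ denotes bounds in both directions up to
constants.

\subsection{Graph description}
\label{sec:graph}

Two base pairs joining the same two islands lie in the same stem, since the
nucleotides between them can only pair with each other. The stems are
therefore the edges of a simple graph $G$ on $\{1,\dots,I\}$, which has no
crossing edges and no vertex of degree zero. The word {\it graph} will always
include these conditions. Conversely, a graph with positive integer edge
lengths $t_e$ determines one diagram, and
\be
w_a=\sum_{e\ni a}t_e .
\ee
The class of graphs is invariant under cyclic relabeling. A graph on $n$
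vertices is contained in a triangulation of the $n$-gon. Hence it has at most
$2n$ edges, and there are at most $16^n$ such graphs.

Let us count graphs with weight $z^ky^I$. The loop closed by a stem with $j$
child stems has $j+1$ backbone gaps, each of which may be a bridge. At least
one must be a bridge if $j=0$ or $j=1$. Giving weight $y$ to a bridge, the
generating function $T$ of a stem with everything below it satisfies
\be
T=z\,\phi(T),\qquad \phi(t)=\frac{1+y}{1-(1+y)t}-1-t .
\label{loop}
\ee
All graphs, including the empty one, are counted by
$\Xi(z)=1+yT/(1-(1+y)T)$. This is the single-stack series of \cite{CRU} with a
constant term added. Put
\be
\zeta=1-\sqrt{\frac{y}{1+y}},\qquad \rho=\frac{\zeta^2}{1-\zeta^2}.
\ee
The equation $\phi(\tau)=\tau\phi'(\tau)$ is solved by
$1-(1+y)\tau=(1+y)\zeta\in(0,1)$, and $\phi'(\tau)=1/\rho$. By the singular
inversion theorem \cite[Theorem VI.6]{FS}, $T$ and $\Xi$ have a unique dominant
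singularity, of square-root type, at $\rho$. So $\Xi:=\Xi(\rho)$ is finite and
$\rho^k[z^k]\Xi(z)\asymp k^{-3/2}$.

Define $\eps\in(0,1)$ by
\be
e^{\mu}(1-\eps)^r=\rho\,\eps .
\label{eps}
\ee
Note that $\eps\to0$ if $\mu\to-\infty$ or $r\to\infty$ with the other
parameters fixed. Let $\PP$ be the law of a diagram of random size obtained as
follows. Choose $G$ with probability $\rho^ky^I/\Xi$, and give its edges
independent lengths with distribution
\be
q(t)=\eps(1-\eps)^{t-r}\le\eps,\qquad t\ge r .
\ee
A diagram with $L$ base pairs then has probability
$e^{\mu k}y^I(1-\eps)^L/\Xi$. Hence $\PP_\ell=\PP(\,\cdot\mid L=\ell)$, while
the law of $G$ under $\PP$ depends on $y$ only.

We will use
\be
\PP(L=\ell)\asymp\ell^{-3/2},\qquad
g_\ell:=\EE\big[(I+1)\mathbf 1_{L=\ell}\big]\asymp\ell^{-1/2}.
\label{size}
\ee
Indeed, $\sum_k\PP(t_1+\dots+t_k=\ell)\to1/\EE t_1$ by the renewal theorem.
Only $k\le\ell$ contribute, and the terms with $k\le\ell/(2\EE t_1)$ are
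exponentially small. In the remaining range, $G$ has $k$ edges with
probability $\asymp\ell^{-3/2}$, and $k/2\le I\le2k$.

For an interval $J$ of islands, let $s_J$ and $n_J$ be the numbers of stems
and of base pairs leaving $J$. Let $S$ be the set of isolated stems, $S_J$ the
subset leaving $J$, and $m_J=|S_J|$.

\subsection{Tree of cells}

The isolated stems cut the upper half-plane into faces, which we call
{\it cells}. The cells are the vertices of a plane tree, rooted at the
unbounded cell. Its edges are the isolated stems, which we call {\it links} in
this role. An island belongs to the cell just below the smallest isolated stem
strictly enclosing it, or to the root cell if there is none. In particular,
the two islands of a link belong to the cell above it. For a set $A$ of cells,
$|A|$ is the number of cells and $\|A\|$ the number of islands in them.

The links in $S_J$ form the path between the cells containing the two gaps at
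the ends of $J$. Every other stem leaving $J$ lies in one of the $m_J+1$ cells
of this path. To see this, join the two gaps by a curve within these cells; a
stem separating the gaps must cross the curve. The same statements hold if we
cut along only a subset of $S$.

\begin{lemma}\label{lem:cell}
There are $\lambda>0$ and $K<\infty$, depending only on $y$, such that for
$N\ge2$ and $j\ge1$,
\be
\EE\Big[\mathbf 1_{I\le N}\sum_{A\ \mathrm{connected},\ |A|=j}
e^{\lambda\|A\|}\Big]\le NK^j .
\ee
\end{lemma}

\begin{proof}
We first show that the number $X$ of islands in the root cell has an
exponential moment. By \eqref{loop}, the stems form a Galton--Watson forest
with offspring generating function $\phi(\tau x)/\phi(\tau)$. The offspring
mean is one. The offspring number and the number of roots have geometric
tails, and the bridges are chosen independently in each loop.

Call a stem a gate if its loop has exactly one child and two bridges, and the
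same holds for the loop of that child. The child of a gate is isolated. For
each gate of even depth, delete its grandchild and all descendants of the
grandchild. The even generations of the remaining forest form a Galton--Watson
process whose offspring number $Y$ has mean less than one.

Let $Y'\ge Y$ count a stem together with its children and remaining
grandchildren. It has an exponential moment. For $\beta>1$ close to one we
have $\EE\beta^Y<\beta$, so $\EE[e^{\theta Y'}\beta^Y]\le\beta$ for small
$\theta>0$. Induction on generations gives
$\EE e^{\theta\,\mathrm{size}}\le\beta$ for each remaining tree. Thus the size
of the remaining forest has an exponential moment. Every deleted stem lies
strictly inside an isolated stem, so $X$ is at most twice this size. Fix
$\lambda\in(0,1]$ with $\EE e^{2\lambda X}<\infty$.

The weight $\rho^ky^I$ is a product over cells, and the graph below an
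isolated stem is arbitrary. The cells therefore form a Galton--Watson tree as
well, each being a copy of the root cell, which has $d\le X$ children.

Fix a plane tree with $j$ vertices and outdegrees $c_v$. Its embeddings at the
root have expected total weight
\be
\prod_v\EE\Big[\binom{d}{c_v}e^{\lambda X}\Big]
\le\lambda^{-j}\big(\EE e^{2\lambda X}\big)^j ,
\ee
since $\binom dc\lambda^c\le e^{\lambda d}$. There are at most $4^j$ plane
trees. If $I\le N$, the top cell of $A$ is among the first $N$ cells in
depth-first order. Given that the $i$-th cell exists, its subtree is a copy of
the whole tree. Summing over $i\le N$ proves the lemma.
\end{proof}

\subsection{Two replicas}
\label{sec:rep}

Draw $D$ from $\PP$. Given $D$, draw $D'$ from the conditional law
$\PP(\,\cdot\mid W)$. The pair $(D,D')$ is exchangeable, and primes will refer
to $D'$. For a graph $H$ on a set $B$ of islands, let $P_H$ be the law of
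$W_B=(w_a)_{a\in B}$ when the edges of $H$ have independent lengths of law $q$.
Then the conditional law of $G'$ is proportional to $\rho^{k(G')}P_{G'}(W)$.

An isolated stem $\{a,b\}$ forces $w_a=w_b$. A different graph might also
force some combinations of such equalities. The next lemma shows that it can
account for at most half of them.

\begin{lemma}\label{lem:rank}
Let $U$ be a set of $m$ disjoint pairs of vertices of a graph $H$, none of
which is a connected component of $H$. Then
\be
P_H\big(w_a=w_b\ \text{for all}\ \{a,b\}\in U\big)\le\eps^{m/2}.
\ee
\end{lemma}

\begin{proof}
Regard the $m$ differences $w_a-w_b$ as linear forms in the edge lengths of
$H$. A linear relation among them is a function $f$ on the vertices such that
$\sum_af(a)w_a$ vanishes identically, $f(a)=-f(b)$ on each pair of $U$, and
$f=0$ at vertices not covered by $U$. The coefficient of $t_{\{a,b\}}$ in this
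sum is $f(a)+f(b)$. So $f(a)=-f(b)$ also holds on each edge of $H$.

On each connected component of $H\cup U$, the function $f$ is thus determined
by one value, and it is zero unless $U$ covers the component. A covered
component contains at least two pairs of $U$, for a single pair would be a
component of $H$. The relations therefore have dimension at most $m/2$, and
the forms have rank $R\ge m/2$. The equations determine $R$ of the lengths
from the others, so they hold with probability at most $\eps^R$.
\end{proof}

A link of $G$ is {\it broken} if it is not an isolated stem of $G'$.
A {\it cluster} is a maximal set of cells connected by broken links. For a set
$U$ of links, let $A(U)$ be the set of cells incident to them. The links
outside $U$ that are incident to $A(U)$ are its boundary links. We call $U$
{\it closed} if all links of $U$ are broken and no boundary link is broken.

\begin{lemma}\label{lem:peierls}
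There is $\alpha>0$, depending only on $y$, such that for every $G$ and every
set $U$ of its links,
\be
\PP(U\ \text{is closed}\mid G)\le e^{\lambda\|A(U)\|}\,\eps^{\alpha|U|/2}.
\ee
\end{lemma}

\begin{proof}
Let $B$ consist of the islands in the cells of $A(U)$, except those of
boundary links. It is a union of components of $G$, and we write $G_B$ for the
restriction. An island outside $B$ either belongs to a boundary link, or is
separated from each island of $B$ by some boundary link.

Suppose that $U$ is closed. The boundary links are then isolated stems of
$G'$, so no edge of $G'$ joins $B$ to its complement. Thus $G'=H\cup H^c$,
where $H$ is a graph on $B$ and $H^c$ a graph on the complement. No pair of
$U$ is a component of $H$.

The union $G_B\cup H^c$ has no crossing either. Indeed, an edge of $H^c$ is a
boundary link, or else some boundary link separates it from any given edge of
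$G_B$. For fixed $H$, the map $H\cup H^c\mapsto G_B\cup H^c$ is injective.
Comparing conditional weights gives
\be
\PP(U\ \text{is closed},\ G'_B=H\mid D)\le
\rho^{k(H)-k(G_B)}\frac{P_H(W_B)}{P_{G_B}(W_B)} .
\label{ratio}
\ee

Given $G$, the vector $W_B$ has law $P_{G_B}$ and satisfies $w_a=w_b$ on $U$.
Averaging \eqref{ratio} cancels the denominator, and Lemma \ref{lem:rank}
bounds the result by $\rho^{k(H)-k(G_B)}\eps^{|U|/2}$. Summing over $H$, we
obtain
\be
\PP(U\ \text{is closed}\mid G)\le C_0^{\|A(U)\|}\eps^{|U|/2},\qquad
C_0=16\max(\rho,\rho^{-1})^2 .
\ee
Choose $\alpha\in(0,1]$ with $C_0^\alpha\le e^\lambda$. A probability is at
most its $\alpha$-th power, which finishes the proof.
\end{proof}

Combining the lemmas, we find that the two replicas are close along every path.

\begin{proposition}\label{prop:rep}
Let $0<\eta<1/2$, and suppose that $2K\eps^{\alpha\eta/2}\le e^{-21}$. There is
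$C_1$, depending only on $y$, with the following property. On $\{I\le N\}$,
outside an event of probability $O(N^{-20})$, every interval $J$ satisfies
\begin{align}
s_J&\le2C_1(m_J+1+\log N), \label{p1}\\
|S_J\triangle S'_J|&\le3\eta\,m_J+3\log N, \label{p2}\\
|n_J-n'_J|&\le C(m_J+1)^{1/2}\log^{5/2}N. \label{p3}
\end{align}
\end{proposition}

\begin{proof}
We work on $\{I\le N\}$ and consider three properties.
\begin{itemize}
\item[(i)] Every connected set $A$ of cells has $\|A\|\le C_1(|A|+\log N)$.
\item[(ii)] If $A$ is connected, $|A|\ge\log N$, and $U$ is a closed set of
links between cells of $A$, then $|U|\le\eta|A|$.
\item[(iii)] Every stem has length at most $C\log N$.
\end{itemize}
By Lemma \ref{lem:cell}, (i) fails with probability at most
$\sum_jNK^je^{-\lambda C_1(j+\log N)}$, which is at most $N^{-20}$ for large
$C_1$. A connected set of $j$ cells has at most $2^j$ sets of links. By Lemmas
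\ref{lem:cell} and \ref{lem:peierls}, (ii) fails with probability at most
\be
N\sum_{j\ge\log N}\big(2K\eps^{\alpha\eta/2}\big)^j\le2N^{-20}.
\ee
There are at most $2N$ stems, so (iii) fails with probability $O(N^{-20})$ for
large $C$. We assume (i)--(iii), and also their counterparts with $D$ and $D'$
exchanged. Property (i) for the path of $J$ gives \eqref{p1}.

Let $b=|S_J\setminus S'_J|$. Take for $A$ the union of the clusters meeting
the path of $J$, and for $U$ all broken links in $A$. Then $U$ is closed,
$b\le|U|$, and $|A|=|U|+m_J-b+1$. If $|A|<\log N$, then $b<\log N$. Otherwise
(ii) gives $(1-\eta)|U|\le\eta(m_J-b+1)$, whence $b\le\eta(m_J+1)$. In both
cases $b\le\eta m_J+\log N$. By symmetry, $b'=|S'_J\setminus S_J|$ satisfies
$b'\le\eta(m_J+b')+\log N$. These two bounds imply \eqref{p2}.

For \eqref{p3}, cut along $S\cap S'$ only. The islands not belonging to these
common stems fall into {\it regions}, one for each cluster. By (ii) a cluster
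has fewer than $\log N$ cells, because a cluster of $j$ cells has $j-1$ broken
links. By (i) and (iii), each replica has at most $C\log^2N$ base pairs in each
region. Write
\be
n_J-n'_J=\sum_R d_R ,
\ee
where $d_R$ is the contribution of the region $R$. At most $m_J+1$ terms are
nonzero, so
\be
V_J:=\sum_Rd_R^2\le C(m_J+1)\log^4N .
\label{VJ}
\ee

Finally, consider an arbitrary pair $(D,D')$, without assuming (i)--(iii).
Exchanging the contents of the two diagrams in one region gives another pair
of diagrams. It has the same probability, the same profile and the same set
$S\cap S'$. The exchange reverses the sign of $d_R$ and changes no other term.
Performing these exchanges independently with probability $1/2$ thus preserves
the law of the pair. Hoeffding's inequality gives
\be
\PP\big(|n_J-n'_J|>\sqrt{50V_J\log N}\ \big|\ W\big)\le2N^{-25}.
\ee
There are at most $N^2$ intervals, so \eqref{p3} follows from \eqref{VJ}.
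\end{proof}

\subsection{Chebyshev integrals}
\label{sec:cheb}

In this subsection $\mu=0$ and $r=1$, so that $1-\eps=\zeta^2$. Given its
profile, the diagram is uniform.

An island of length $w$ first closes $i\le\min(h,w)$ of the $h$ open arcs and
then opens $w-i$ new ones. The new height is $h+w-2i$. This is the product rule
for the Chebyshev polynomials $U_n(\cos\theta)=\sin((n+1)\theta)/\sin\theta$.
For a list $J$ of lengths, the number of ways to pass from height $h$ to
height $h'$ is therefore $Q_J(h,h')\prod_{a\in J}(w_a+1)$, where
\begin{align}
Q_J(h,h')&=\frac2\pi\int_0^\pi\chi_J(\theta)
\sin((h+1)\theta)\sin((h'+1)\theta)\,d\theta,\\
\chi_J(\theta)&=\prod_{a\in J}\frac{U_{w_a}(\cos\theta)}{w_a+1}.
\end{align}
For $h=h'=0$ this is the integral formula of \cite{CRU}; see also \cite{SV}.
If $h+h'+\sum_Jw_a$ is odd, the integral vanishes. Otherwise it is twice the
integral over $[0,\pi/2]$.

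The function $\chi_J$ is the characteristic function of a sum $X_J$ of
independent variables, uniform on $\{-w_a,-w_a+2,\dots,w_a\}$. Its variance is
\be
\sigma_J^2=\sum_{a\in J}w_a(w_a+2)/3 .
\ee
For $w\ge1$, at least two thirds of the $w+1$ exponentials in $U_w(\cos\theta)$
can be grouped into neighboring pairs. On $[0,\pi/2]$ this gives
$|U_w(\cos\theta)|/(w+1)\le1-\frac23(1-\cos\theta)\le e^{-c\theta^2}$. Hence
\be
Q_J(0,n)\le C(n+1)(|J|+1)^{-3/2}.
\label{upper}
\ee
Zero lengths are allowed here, provided that $|J|$ counts only the nonzero
entries.

Next we identify the typical profiles. The numbers $\nu(w)=y(w+1)\zeta^w$,
$w\ge1$, sum to one, and
\be
\PP(W)=\Xi^{-1}Q_{[1,I]}(0,0)\prod_a\nu(w_a)\le\prod_a\nu(w_a).
\label{iid}
\ee
Under $\nu$, the mean of $w$ is $\bar w=2y\zeta/(1-\zeta)^3$, and the mean of
$w(w+2)/3$ is $v=\bar w/(1-\zeta)$. Call a profile of total length $2\ell$
{\it regular} if $\max_aw_a\le C_2\log\ell$ and every interval satisfies
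\be
\Big|\sum_{a\in J}w_a-\bar w|J|\Big|+\big|\sigma_J^2-v|J|\big|
\le|J|^{1/2}\log^3\ell .
\ee
Fix $C_2$ large. For $I\le2\ell$ independent samples of $\nu$, these
inequalities fail with probability $O(\ell^{-20})$, by truncation at
$C_2\log\ell$ and Hoeffding's inequality. Summing \eqref{iid} over $I$ and
using \eqref{size}, we see that $W$ is regular with $\PP_\ell$-probability
$1-O(\ell^{-9})$. Regular profiles have $I\sim2\ell/\bar w$ and
\be
\sigma^2:=\sigma^2_{[1,I]}\sim\frac{2\ell}{1-\zeta}.
\label{sigma}
\ee

Take a sequence of regular profiles with $|J|/I\to t>0$. Let $h/\sigma\to x$
and $h'/\sigma\to x'$, with the parities for which the integrals do not vanish.
Substitute $\theta=s/\sigma$. The central limit theorem gives
$\chi_J(s/\sigma)\to e^{-ts^2/2}$, and $|\chi_J(s/\sigma)|\le e^{-cs^2}$ on the
range of integration. Writing $\gamma_t$ for the centered Gaussian density of
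variance $t$, dominated convergence yields
\begin{align}
\sigma\,Q_J(h,h')&\to2\big[\gamma_t(x-x')-\gamma_t(x+x')\big],\nonumber\\
\sigma^2Q_J(0,h')&\to4x'\gamma_t(x')/t, \label{llt}\\
\sigma^3Q_{[1,I]}(0,0)&\to4/\sqrt{2\pi}.\nonumber
\end{align}
In particular, $Q_{[1,I]}(0,0)\ge cI^{-3/2}$ uniformly over regular profiles.

%===================
\section{Application}
\label{sec:app}
%===================

We now turn to prediction. Let $\hat S$ be the set of pairs of islands whose
conditional probability of forming an isolated stem, given $W$, exceeds $1/2$.
Let $\hat S_J$ be the subset leaving $J$, and put $\hat n_J=\EE[n_J\mid W]$.
A correctly predicted isolated stem gives all of its base pairs exactly.

Since $W$ determines $L$, conditioning on $W$ gives the same law under $\PP$
and $\PP_\ell$. It is a Boltzmann law on non-crossing pairings with a weight
for each stem. The recursion of McCaskill \cite{Mc} therefore computes $\hat S$
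and all $\hat n_J$ in a polynomial number of arithmetic operations.

\begin{theorem}\label{th:rec}
For $y>0$ and $0<\delta<1$ there are $\eps_0=\eps_0(y,\delta)>0$ and
$c_0=c_0(y)>0$ with the following property. Fix $\mu$ and $r$ for which the
solution of \eqref{eps} satisfies $\eps\le\eps_0$. Then, with
$\PP_\ell$-probability $1-O(\ell^{-9})$, all intervals $J$ satisfy
\begin{align}
m_J&\ge c_0\,s_J-C\log\ell, \label{t1}\\
|\hat S_J\triangle S_J|&\le\delta\,m_J+C\log\ell, \label{t2}\\
|\hat n_J-n_J|&\le C(m_J+1)^{1/2}\log^{5/2}\ell. \label{t3}
\end{align}
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:rep} with $N=2\ell$ and $\eta=\delta/6$, which
defines $\eps_0$. By \eqref{size}, its exceptional event $F$ has probability
$O(\ell^{-18})$ given $L=\ell$. By Markov's inequality,
$\PP(F\mid D)\le\ell^{-9}$ with $\PP_\ell$-probability $1-O(\ell^{-9})$. Fix
such a $D$.

Inequality \eqref{p1} concerns $D$ alone, and it gives \eqref{t1}. A pair in
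$\hat S_J\triangle S_J$ belongs to $S'_J\triangle S_J$ with conditional
probability at least $1/2$. Therefore
\be
|\hat S_J\triangle S_J|\le2\,\EE\big[|S'_J\triangle S_J|\ \big|\ D\big],\qquad
|\hat n_J-n_J|\le\EE\big[|n'_J-n_J|\ \big|\ D\big].
\ee
Use \eqref{p2} and \eqref{p3} outside $F$, and the trivial bound $2\ell$ on $F$.
\end{proof}

The left side of \eqref{t2} counts both missed stems and false predictions.
Since $m_J\le n_J$, the relative error in \eqref{t3} tends to zero whenever
$n_J\gg\log^5\ell$.

The behavior is different when stems carry no weight. Define the {\it range}
of a pair of islands $a<b$ as the cyclic distance $d(a,b)=\min(b-a,I-b+a)$.

\begin{theorem}\label{th:non}
Let $\mu=0$, $r=1$ and $y>0$. The profile is regular with
$\PP_\ell$-probability $1-O(\ell^{-9})$. For every regular profile,
\be
\PP(\{a,b\}\ \text{is a stem}\mid W)\le C\,w_a^2w_b^2\,d(a,b)^{-3/2}.
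\label{contact}
\ee
Along every sequence of regular profiles, the conditional law of the linearly
interpolated mountain
\be
\Big(\sqrt{\tfrac{1-\zeta}{2\ell}}\;h_{tI}\Big)_{0\le t\le1}
\ee
converges in $C[0,1]$ to the law of the standard Brownian excursion.
\end{theorem}

\begin{proof}
Fix a base pair between the islands $a$ and $b$, in one of $w_aw_b$ ways. It
splits the rest of each of these islands into two parts. The diagrams
containing it are pairs of arbitrary diagrams on the inner and the outer
lists. These lists have at least $b-a-1$ and $I-b+a-1$ nonzero entries. The
splitting multiplies $\prod(w+1)$ by at most $w_aw_b$. Applying \eqref{upper}
to both lists and dividing by $Q_{[1,I]}(0,0)\ge cI^{-3/2}$ gives
\eqref{contact}.

Fix $0<t_1<\dots<t_p<1$. The joint conditional law of the heights
$h_{\lfloor t_iI\rfloor}$ is a product of $p+1$ kernels $Q$, divided by
$Q_{[1,I]}(0,0)$. After division by $\sigma$, each height lies on a lattice of
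mesh $2/\sigma$. By \eqref{llt}, the limiting density is
\be
2\sqrt{2\pi}\;\frac{x_1\gamma_{t_1}(x_1)}{t_1}\,
\frac{x_p\gamma_{1-t_p}(x_p)}{1-t_p}
\prod_{i=1}^{p-1}\big[\gamma_{t_{i+1}-t_i}(x_{i+1}-x_i)
-\gamma_{t_{i+1}-t_i}(x_{i+1}+x_i)\big].
\ee
This is the density of the Brownian excursion \cite[Chapter XII]{RY}, so
Scheff\'e's lemma gives convergence of the finite-dimensional laws.

For tightness, let $|J|\le2I/3$ and relabel cyclically so that $J$ comes first.
By \eqref{upper},
\be
\PP(n_J=n\mid W)=\frac{Q_J(0,n)\,Q_{J^c}(0,n)}{Q_{[1,I]}(0,0)}
\le C(n+1)Q_J(0,n).
\ee
We have $\chi_J(\theta)=\sum_nQ_J(0,n)U_n(\cos\theta)$. Thus the law of $X_J$
is a mixture of the uniform laws on $\{-n,-n+2,\dots,n\}$, with weights
$(n+1)Q_J(0,n)$. Each of these laws has fourth moment at least $n^4/9$. It
follows that
\be
\EE[n_J^4\mid W]\le C\,\EE X_J^4\le C\sigma_J^4 .
\label{four}
\ee
Splitting an interval in two extends \eqref{four} to all $J$. Since
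$|h_b-h_a|\le n_{[a+1,b]}$, Kolmogorov's criterion gives tightness when
$h_a/\sigma$ is placed at time $\sigma^2_{[1,a]}/\sigma^2$. By regularity this
time differs from $a/I$ by $o(1)$, uniformly in $a$. Equation \eqref{sigma}
gives the normalization.
\end{proof}

The limit does not depend on the profile, so the rescaled mountain and the
profile are asymptotically independent. Moreover, consider any graph predicted
from $W$. It has at most $4\ell$ edges. By \eqref{contact}, with probability
tending to one, none of its edges of range at least $\ell^{2/3}\log^3\ell$ is
correct.

Long stems alone do not explain the difference between the two theorems. At
$\mu=0$ and $r=1$, the mean stem length $1/(1-\zeta^2)$ is arbitrarily large
for small $y$, and Theorem \ref{th:non} still applies. The dependence of
$\eps_0$ on $y$ is therefore necessary.

The two regimes can be compared through one quantity,
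\be
\Delta_\ell^2=\frac1\ell\,\EE_\ell\sum_{a=1}^I\mathrm{Var}(h_a\mid W).
\ee
This is the least mean square error, per base pair, of any estimate of the
mountain from the profile.

\begin{theorem}\label{th:rough}
For all fixed $\mu$, $y$ and $r$,
\be
\frac1\ell\,\EE_\ell\sum_am_{[1,a]}\asymp\ell^{1/2},\qquad
\Delta_\ell\ge c\,\ell^{1/4}.
\label{first}
\ee
If $\eps\le\eps_0(y,1/2)$, then $\Delta_\ell\le C\ell^{1/4}\log^{5/2}\ell$.
If $\mu=0$ and $r=1$, then $\Delta_\ell\asymp\ell^{1/2}$.
\end{theorem}

\begin{proof}
A diagram with a marked isolated stem consists of an outer diagram with one of
its $I_{\rm out}+1$ gaps marked, the stem, and an inner diagram. The stem
leaves $[1,a]$ for $I_{\rm in}+1$ values of $a$. By \eqref{size},
\be
\EE\Big[\mathbf 1_{L=\ell}\sum_am_{[1,a]}\Big]
=\Xi\rho y^2\sum_{i+t+j=\ell}g_i\,q(t)\,g_j\asymp1 .
\label{conv}
\ee
Dividing by $\ell\,\PP(L=\ell)$ gives the first part of \eqref{first}.

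For the second part, call a component of $G$ a square if it is the four-cycle
on islands $b-1<b<b'<b'+1$ and these islands all have length $2r+1$. Given $G$
and $W$, the edge lengths in different components are independent. In a square
they alternate between $r$ and $r+1$, in one of two equally likely ways. For
$b\le a<b'$, the square thus contributes $2r$ or $2r+2$ to $h_a$, with variance
one.

Consequently $\mathrm{Var}(h_a\mid G,W)$ is at least the number of squares with
$b\le a<b'$. As in \eqref{conv}, the expected sum of these numbers on
$\{L=\ell\}$ is a positive constant times $\sum_{i+j=\ell-4r-2}g_ig_j\asymp1$.
Conditioning on $G$ cannot increase the expected variance, so
$\Delta_\ell^2\ge c\,\ell^{1/2}$.

For the upper bound, use $\mathrm{Var}(h_a\mid W)=\frac12\EE[(h_a-h'_a)^2\mid W]$
with \eqref{p3} and the first part of \eqref{first}. The exceptional event has
probability $O(\ell^{-18})$ and contributes $o(1)$.

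Finally, let $\mu=0$ and $r=1$. Irregular profiles contribute $o(1)$, and
\eqref{four} gives $\Delta_\ell^2\le C\ell$. The Brownian excursion has
positive variance at each time in $(0,1)$. Theorem \ref{th:non} and Fatou's
lemma therefore give $\Delta_\ell^2\ge c\,\ell$.
\end{proof}

By \eqref{first}, order $\ell^{1/2}$ isolated stems pass over an average
position, so the logarithmic terms in Theorem \ref{th:rec} are small
corrections. For $r=1$ and fixed $y$, the order parameter
\be
\kappa(\mu)=\limsup_{\ell\to\infty}\Delta_\ell^2/\ell
\ee
vanishes on a half-line $\mu\le\mu_0(y)$ and is positive at $\mu=0$. It cannot
be analytic at every point of $[\mu_0,0]$. This is the recovery transition. It
leaves no trace in the counting problem, whose free energy per base pair,
$-\log(1-\eps)=\log(1+e^\mu/\rho)$, is analytic for all real $\mu$.

The fit to structural data in \cite{CRU} has $y=r=1$ and $\mu\simeq-3.6$, which
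gives $\eps\simeq0.23$. Our $\eps_0$ is much smaller, so neither
Theorem \ref{th:rec} nor Theorem \ref{th:non} covers that value.

%===================
\section{Possible extensions}
\label{sec:pe}
%===================

A measured profile contains errors, whereas our argument rests on exact
equalities between island lengths. It turns out that a positive fraction of
correct lengths is enough. Suppose that we observe $\tilde w_a=w_a+\xi_a$. The
$\xi_a$ are independent of each other and of $D$, and have a common known law
on the integers with $p=\PP(\xi_a=0)\in(0,1)$.

\begin{proposition}
There is $\eps_1(y,p)>0$ such that the following holds if $\eps\le\eps_1$. Let
$\hat n_J$ be a median of $n_J$ under $\PP(\,\cdot\mid\tilde W)$. Then
\eqref{t3} holds for all $J$ with $\PP_\ell$-probability $1-O(\ell^{-9})$.
\end{proposition}

\begin{proof}
Draw the replica $(D',\xi')$ from $\PP(\,\cdot\mid\tilde W)$. Mark the islands
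of $G$ with $\xi_a=0$, and use as links only the isolated stems with both
islands marked. Lemma \ref{lem:cell} holds with constants depending on $y$ and
$p$, once we require the child of a gate to be such a link. As before, a link
is broken if it is not an isolated stem of $G'$.

Let $P_H$ now be the law of the noisy lengths. Lemma \ref{lem:rank} holds after
conditioning on the errors, which leaves the rank unchanged. Inequality
\eqref{ratio} holds with $\tilde W_B$ in place of $W_B$. Given the marked
graph, $\tilde W_B$ satisfies the equalities on $U$, and its law is at most
$\min(p,1-p)^{-|B|}P_{G_B}$. Thus Lemma \ref{lem:peierls} holds with $C_0$
divided by $\min(p,1-p)$. Properties (i)--(iii) follow for $\eta=1/4$ and small
$\eps$.

Define the regions by all common isolated stems, marked or not. Each region
lies within a cluster, so \eqref{VJ} remains valid. Exchanging the errors along
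with the stems proves \eqref{p3}. Take $N=2\ell$. By \eqref{size} and Markov's
inequality, with $\PP_\ell$-probability $1-O(\ell^{-9})$, the bound \eqref{p3}
holds for all $J$ with conditional probability greater than $1/2$ given
$(D,\xi)$. The medians then obey the same bound.
\end{proof}

The main question left open is the position of the transition. The results of
\cite{BH} suggest that weak signals cannot overcome the branching entropy. We
therefore expect $\kappa>0$ on a neighborhood of $\mu=0$, but the Chebyshev
formula is not available there and we have no proof. It would also be useful
to know how far the recovery regime extends when the nucleotide sequence is
observed along with the profile.

%===================
\section{Conclusion}
\label{sec:con}
%===================

We treated the island lengths of a random island diagram as data and asked
what they determine. For a sufficiently small stem fugacity, or a sufficiently
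large minimum stem length, they identify a positive fraction of the stems
leaving each interval, up to a logarithmic term. They also fix the mountain
with error exponent $1/4$. At unit stem fugacity without a minimum length, they
identify no stem of macroscopic range, and the exponent is $1/2$. In this
ensemble, the parameter introduced to fit the lengths of stems thus also
controls whether the pattern of paired nucleotides determines the global fold.

\end{document}
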